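# Limits of Local Clustering: Rates of Estimation for the Matrix Stick-Breaking Process

Claude

*Autonomous unpublished manuscript*

The matrix stick-breaking process (MSBP) shares information among $M$ studies and $p$ predictors through dependent, predictor-specific partitions of the studies. We determine how much accuracy this can buy in a normal linear model with known error precision and standard errors bounded away from zero and infinity. If the true coefficients of each predictor are spread out, then under any joint prior on the partitions, with conditionally independent normal atoms, the posterior mean has mean squared error at least of order $M^{-4/5}$. Any polynomial gain on $M^{-2/3}$ forces the posterior variance to exceed this error by a polynomial factor. If the coefficients are also smooth functions of one unobserved study trait, the MSBP has error $n^{-4/5}$ and posterior variance $n^{-2/5}$, where $n=\min(M,p)$. These rates hold up to logarithmic factors, for all but a vanishing fraction of the error precisions in a fixed interval. In the same sense, the MSBP is optimal among such priors when $p\ge M$. For $p=M^b$, it beats the Dirichlet process if $b>5/6$ and loses to it if $b<5/6$. Changing the law of its study weights extends optimality to $p\ge M^{4/5}$.

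**Key Words:** Dirichlet process; Local clustering; Lower bound; Nonparametric Bayes; Posterior contraction; Random effects.

## 1. Introduction

When each of many related studies is too small to estimate its own coefficients well, accuracy depends on how the prior links them. Suppose that study $m$ yields

$$Y_m=X_m\theta_m+\epsilon_m,\qquad \epsilon_m\sim N(0,\phi^{-1}I),\qquad m=1,\dots,M,\tag{1}$$

independently, with $\theta_m=(\theta_{m1},\dots,\theta_{mp})'$. A Dirichlet process (DP) prior on the distribution of $\theta_m$ ties two studies on all predictors or on none. Dunson, Xue and Carin (2008), henceforth DXC, introduced the matrix stick-breaking process (MSBP) to allow ties on some predictors only. Since predictors have different scales, they kept the atoms of different predictors independent and linked the predictors through the clustering alone. They proved that a tie on one predictor makes a tie on another more probable, and reported empirical gains in estimation.

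Later priors for dependent partitions include those of Dunson (2009) and Dombowsky and Dunson (2023). See Rebaudo, Lin and Müller (2021) for the broader setting. One might hope that a sufficiently good partition prior would improve on the MSBP by a large margin. We show exactly how large the margin is, in terms of rate exponents, when the studies differ along one continuous trait. To our knowledge, no rates of estimation have been published for the MSBP.

The exponents $2/3$ and $4/5$ that we encounter are familiar from smoothing, where averaging over partitions improves the first to the second (Scott, 1985; Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020). In that work the covariate is observed and the partitions do not depend on the responses. Randrianarisoa (2022) builds such averaging into the prior. Here the trait is unobserved and the posterior does the averaging. Our main lower bound also differs from a minimax bound. It holds at each fixed coefficient matrix with spread-out columns, even if the partition prior is chosen with knowledge of that matrix.

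Section 2 gives this lower bound. Section 3 finds the rates of the MSBP, Section 4 compares them with those of the DP, and Section 5 constructs an improved prior. Section 6 discusses the scope of the results, and the Appendix contains the proofs.

## 2. Local Clustering Priors

### 2.1 Background

Under the $\mathrm{MSBP}_N(\alpha,\beta,G_0)$ prior, the $\theta_{mj}$ are drawn independently from

$$G_{mj}=\sum_{h=1}^N\Big\{V_{mjh}\prod_{l<h}(1-V_{mjl})\Big\}\delta_{\Theta_{jh}},\qquad V_{mjh}=U_{mh}W_{jh}.\tag{2}$$

The variables $U_{mh}\sim\text{beta}(1,\alpha)$, $W_{jh}\sim\text{beta}(1,\beta)$ and $\Theta_{jh}\sim G_{0j}$ are independent. If $N<\infty$, then $V_{mjN}$ is set to 1. As in DXC's analyses, $G_{0j}=N(\mu_j,\psi_j^{-1})$.

We give $(\alpha,\beta)$ a hyperprior and, independently, draw the pairs $(\mu_j,\psi_j)$ iid from another. These two hyperpriors are arbitrary, possibly degenerate, but do not change with $M$, $p$ or $\phi$.

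### 2.2 Formulation

A *local clustering prior* is any prior of the following form.

1. Draw $\Xi=\{(\rho_j,\mu_j,\psi_j),\ j=1,\dots,p\}$ from an arbitrary joint law, where $\rho_j$ is a partition of $\{1,\dots,M\}$ and $0<\psi_j<\infty$.
2. Given $\Xi$, draw an independent $N(\mu_j,\psi_j^{-1})$ atom for each $j$ and each cluster of $\rho_j$. Set $\theta_{mj}$ equal to the atom of the cluster containing $m$.

This class contains the MSBP, and every variant obtained by changing the joint law of its weights. With product normal base measures, it also contains the DP, independent DPs and the local partition process of Dunson (2009).

Let $\theta^*$ be the true coefficient matrix, regarded as a vector of length $d=Mp$, and let $n=\min(M,p)$. We use three conditions.

**(C1)** The precision $\phi$ is known and lies in $[\phi_1,\phi_2]$, where $0<\phi_1<\phi_2$. For some $a>0$ and all $m$, $aI\preceq X_m'X_m\preceq I$.

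**(C2)** For every $j$ and $t\ge M^{-1/2}$, every interval of length $t$ contains at most $\kappa Mt$ of $\theta^*_{1j},\dots,\theta^*_{Mj}$.

**(C3)** $\theta^*_{mj}=g_j(\xi_m)$ for unknown $\xi_m\in[0,1]$ and unknown functions with $|g_j|,|g_j'|,|g_j''|\le L$.

After rescaling, (C1) covers studies with $p$ treatment groups of bounded size. Condition (C2) says that the studies really differ. Both (C2) and (C3) hold if the $\xi_m$ are a permutation of $1/M,\dots,1$ and the $g_j$ are uniformly bounded affine functions with slopes bounded away from zero.

Let $A$ be block diagonal with blocks $X_m'X_m$. The vector of least squares estimates, $y\sim N\{\theta^*,(\phi A)^{-1}\}$, is sufficient. Its covariance is at most $\sigma^2I$, where $\sigma^2=1/(a\phi_1)$. Write $\hat\theta$ for the posterior mean and $\Omega=\mathrm E\,\mathrm{cov}(\theta\mid y)$, with expectations over $y$ taken under $\theta^*$. Define

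$$r=d^{-1}\mathrm E\|\hat\theta-\theta^*\|^2,\qquad v=d^{-1}\mathrm{tr}\,\Omega,\qquad \ell=r+v.$$

Thus $r$ is the risk of the posterior mean, $v$ is the average posterior variance, and $\ell$ is the risk of a posterior draw. Let $\bar r$ be the average of $r$ over $\phi\in[\phi_1,\phi_2]$, for a prior that does not depend on $\phi$.

Positive constants $c$ and $C$, which may change between occurrences, depend only on $a,\phi_1,\phi_2,\kappa$. From Section 3 onward they may also depend on $L$ and the hyperpriors.

### 2.3 Basic Properties

For a prior $\Pi$ on $\theta$, let $D$ be the Kullback–Leibler divergence

$$D=\mathrm{KL}\{N(\theta^*,\phi_2^{-1}I)\,\|\,\Pi*N(0,\phi_2^{-1}I)\}.$$

*Lemma 1.* Under (C1), every prior $\Pi$ satisfies:

(a) $r\ge a\phi\|\Omega\|_F^2/d\ge a\phi v^2$;

(b) $\bar r\le CD/d$;

(c) $\mathrm E\,\Pi(\mathcal B\mid y)\le(D+\log2)/\log\{1/\Pi(\mathcal B)\}$ for every event $\mathcal B$ concerning $\theta$.

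These are standard tools. Part (a) rests on the identity of Stein (1981), and (b) on that of George, Liang and Xu (2006) and Verdú (2010). If $r\le1$, then (a) gives $\ell\le Cr^{1/2}$. Hence, in all cases,

$$r\ge c\min(1,\ell^2).\tag{3}$$

### 2.4 Lower Bound

*Theorem 1.* Assume (C1), (C2) and $M\ge16\kappa^2$. For every $p\ge1$, every $\phi\in[\phi_1,\phi_2]$ and every local clustering prior,

$$r^2\ell\ge cM^{-2}.\tag{4}$$

Consequently, $r\ge cM^{-4/5}$ and $\ell\ge cM^{-2/3}$.

The constant does not depend on the prior, and the bound does not improve with $p$. For example, if $\theta^*_{mj}=m/M$, the row averages of $y$ have risk at most $\sigma^2/p$. Every local clustering prior still has risk at least $cM^{-4/5}$, however many predictors there are.

The two exponents cannot be attained together. If $r\le M^{-2/3-\delta}$ for a fixed $\delta>0$, then (4) gives $v/r\ge cM^{3\delta}$ for large $M$. A local clustering prior whose posterior variance is at most of the order of its actual error therefore cannot beat $M^{-2/3}$.

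## 3. Matrix Stick-Breaking Process

### 3.1 Rates of Estimation

The weights in (2) can place a study between two neighboring atoms in any proportion. This interpolation gives the following bound.

*Lemma 2.* Under (C3), for every integer $K$ with $2\le K\le N-2$, the MSBP has

$$D\le C\{(M+p)K\log K+dK^{-4}\}.$$

In the other direction, resolving the coefficients to accuracy $\varepsilon$ costs order $1/\varepsilon$ in log prior probability for each row or column on the longer side of the matrix.

*Lemma 3.* Under (C2), there is an $\varepsilon_0>0$, depending only on $\kappa$, such that for $n\ge3$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0/\log n$, the MSBP satisfies

$$\Pi(\|\theta-\theta^*\|^2\le d\varepsilon^2/16)\le\exp\{-c\max(M,p)/\varepsilon\}.$$

The bound is uniform in $N$ and in the hyperpriors.

Comparing a small ball probability with the marginal likelihood, in the manner of Castillo (2008), now yields rates that match up to logarithms.

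*Theorem 2.* Assume (C1)–(C3) and $n^{1/5}+3\le N\le\infty$. For all large $n$, the MSBP has

$$\bar r\le C(\log n/n)^{4/5},$$

and, for every $\phi\in[\phi_1,\phi_2]$,

$$\ell\ge c\,n^{-2/5}(\log n)^{-8/5},\qquad r\ge c\,n^{-4/5}(\log n)^{-16/5}.$$

Outside a subset of $[\phi_1,\phi_2]$ of relative Lebesgue measure at most $1/\log n$, we have $r=n^{-4/5}$ and $v=n^{-2/5}$ up to powers of $\log n$.

We say that a statement with such an exceptional set holds *for most* $\phi$.

When $p\ge M$, Theorems 1 and 2 show that no change to the partition prior can improve $\bar r$ by more than a factor of order $(\log M)^{4/5}$. The untruncated MSBP achieves this without tuning. The price is paid in uncertainty statements: for most $\phi$, the root mean posterior variance exceeds the root mean squared error by a factor $n^{1/5}$, up to logarithms.

### 3.2 Truncation Level

DXC choose $N$ to make the expected discarded prior weight small. That weight decays geometrically, so their $N$ is logarithmic in the reciprocal of the tolerance. Estimation requires more atoms.

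Assume (C1), (C2) and $2\kappa N\le M^{1/2}$. Intervals of length $1/(2\kappa N)$ centered at the $N$ atoms of a predictor contain at most half of its true coefficients. Hence $\ell\ge1/(32\kappa^2N^2)$, and (3) gives $r\ge cN^{-4}$. The level $n^{1/5}$ in Theorem 2 is therefore necessary up to logarithms.

## 4. Comparison with the Dirichlet Process

Suppose instead that the $\theta_m$ are iid from $G\sim DP(\alpha G_0)$, where $G_0=N(\mu,\psi^{-1})^{\otimes p}$ and $\alpha,\mu,\psi$ are fixed.

*Theorem 3.* Assume (C1)–(C3). For all large $M$ and every $\phi\in[\phi_1,\phi_2]$, the DP has

$$r\le\ell\le C\{(\log M/M)^{2/3}+(\log M)/p\}.$$

If $p\ge M^{2/3}(\log M)^{1/3}$, it also has $r\ge cM^{-2/3}(\log M)^{-1/3}$.

The upper bound is of a familiar type; compare Gao, van der Vaart and Zhou (2020). The lower bound follows from (4): the DP posterior concentrates too well for its mean to converge faster.

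Let $p=M^b$ with $b>0$ fixed. If $b<5/6$, the DP has polynomially smaller risk than the MSBP at every $\phi$. If $b>5/6$, the MSBP has polynomially smaller risk for most $\phi$. For every $b$, a posterior draw is polynomially more accurate under the DP. Thus, when $b>5/6$, ranking the priors by $\ell$ reverses their ranking as estimators.

## 5. An Improved Prior

When $p<M$, the MSBP is limited by its study weights. To reach the $K$th atom, a study needs $K-1$ weights near zero, which is exponentially unlikely. We remove this cost by taking

$$U_{mh}\mid\gamma\overset{iid}{\sim}\text{beta}(\gamma,1),\qquad\gamma\sim\text{uniform}(0,1),\tag{5}$$

independently of the other components of (2), which are unchanged. In DXC's Gibbs sampler, the update of $U_{mh}$ remains beta, and $\gamma$ has a truncated gamma full conditional.

*Theorem 4.* Assume (C1), (C3) and $M^{1/5}+3\le N\le\infty$. For all large $M$ and all $p$, prior (5) has

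$$\bar r\le C\{(\log M/M)^{4/5}+(\log M)/p\}.$$

Conversely, if $\kappa\ge6$ and $L\ge1$, then every estimator has risk at least $c/p$ at some $\theta^*$ satisfying (C2) and (C3). This holds for each $\phi$ and for the average over $\phi$.

Together with Theorem 1, this shows that (5) has the best worst-case $\bar r$ among local clustering priors, up to powers of $\log M$, for every $p$. For $p\ge M^{4/5}$, it is optimal in this sense at each $\theta^*$ satisfying (C2) and (C3). Table 1 collects the exponents.

| Prior | Posterior mean, $r$ | Posterior draw, $\ell$ |
|---|---|---|
| DP | $2/3$ | $2/3$ |
| MSBP | $\tfrac45\min(b,1)$ | $\tfrac25\min(b,1)$ |
| Prior (5) | $4/5$ | $2/5$ |
| Largest possible with local clustering | $4/5$ | $2/3$ |

Table 1: Exponents of $1/M$ under (C1)–(C3), for $p=M^b$ with $b\ge4/5$. The two middle rows hold for most $\phi$. The value of $\ell$ for prior (5) follows from (3) and (4).

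## 6. Discussion

Under our conditions, the rate exponent of the MSBP can be improved by a better partition prior when $p=M^b$ with $b<1$, and cannot when $p\ge M$. Going beyond $M^{-4/5}$ requires a different model for the atoms.

The lower bounds on $r$ and $\ell$, and the upper bound for the DP, hold at every $\phi\in[\phi_1,\phi_2]$. The upper bounds in Theorems 2 and 4 are averages over that interval, which may be any fixed interval, however short. We have not proved them at each individual $\phi$. We also do not treat an unknown error precision or determine the MSBP's rate for traits of higher dimension. Theorem 1 itself makes no assumption about traits.

## Appendix: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Write $y=\theta^*+(\phi A)^{-1/2}z$ with $z$ standard normal, put $x=A^{1/2}(\theta-\theta^*)$, and let $\langle\cdot\rangle$ denote posterior expectation. The posterior is proportional to $\exp(\phi^{1/2}z'x-\phi\|x\|^2/2)\,d\Pi$.

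For $q=\|z-\phi^{1/2}x\|^2/2$, Jensen's inequality gives $\langle q\rangle\le\log\langle e^q\rangle=-\log\int e^{-q}d\Pi$. Restricting the integral to a ball of positive prior mass shows that $\langle\|x\|^2\rangle$ grows at most quadratically in $z$, locally uniformly in $\phi>0$. This justifies the differentiation and integration by parts below.

(a) The Jacobian of $\hat\theta$ in $z$ is $\mathrm{cov}(\theta\mid y)(\phi A)^{1/2}$, so $\mathrm E\{(\hat\theta-\theta^*)z'\}=\Omega(\phi A)^{1/2}$. The coordinates of $z$ are orthonormal in $L^2$. Bessel's inequality therefore gives $dr\ge\phi\,\mathrm{tr}(\Omega A\Omega)\ge a\phi\|\Omega\|_F^2$. Finally, $\|\Omega\|_F^2\ge(\mathrm{tr}\,\Omega)^2/d$.

(b) The divergence between the true law of $y$ and its prior predictive law is

$$D(\phi)=-\mathrm E\log\int\exp(\phi^{1/2}z'x-\phi\|x\|^2/2)\,d\Pi.$$

Since $\mathrm E\,z'\langle x\rangle=\phi^{1/2}\mathrm E(\langle\|x\|^2\rangle-\|\langle x\rangle\|^2)$, differentiation gives

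$$D'(\phi)=\tfrac12\mathrm E\|\langle x\rangle\|^2\ge adr/2.\tag{6}$$

Adding independent normal noise with covariance $(\phi A)^{-1}-\phi_2^{-1}I$ cannot increase a divergence, so $0\le D(\phi)\le D$. Now integrate (6) over $[\phi_1,\phi_2]$.

(c) Draw $\theta$ from the posterior given $y$. The event $\mathcal B$ has probability $u=\mathrm E\,\Pi(\mathcal B\mid y)$ when $y$ has its true law, and probability $\Pi(\mathcal B)$ when $y$ has its prior predictive law. By data processing, $D(\phi)\ge u\log\{1/\Pi(\mathcal B)\}-\log2$. ∎

### A.2 Proof of Theorem 1

If $\ell^{1/2}>1/(64\kappa)$, then (3) gives $r\ge c$ and (4) follows. Assume therefore that $\ell^{1/2}\le1/(64\kappa)$. Expectations refer to $y$ drawn from its true law and $(\Xi,\theta)$ drawn from the posterior. Index the entries by $i=(m,j)$.

*Step 1: the conditional posterior.* Given $\Xi$, write $\theta=B\Theta$, where $\Theta$ lists the atoms and $B$ is the zero-one membership matrix. Let $P$ be the orthogonal projection onto the range of $B$, and $\Psi$ the diagonal prior precision matrix of $\Theta$. If $i$ lies in cluster $H$ of predictor $j$, put

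$$\mu_i=\mu_j,\qquad w_i=\frac{\phi|H|}{\phi|H|+\psi_j}.$$

Let $S_{ii'}=w_i/|H|$ if $i$ and $i'$ lie in the same cluster $H$, and $S_{ii'}=0$ otherwise. Since $A\preceq I$,

$$\mathrm{cov}(\theta\mid y,\Xi)=B(\phi B'AB+\Psi)^{-1}B'\succeq B(\phi B'B+\Psi)^{-1}B'=\phi^{-1}S.$$

With $\bar S=\mathrm ES$, the law of total covariance gives $\Omega\succeq\phi^{-1}\bar S\succeq0$. The Frobenius norm is monotone on positive semidefinite matrices, so Lemma 1(a) yields

$$r\ge c\|\bar S\|_F^2/d.\tag{7}$$

*Step 2: the $w_i$ cannot all be small.* The normal equations for $\tilde\theta=\mathrm E(\theta\mid y,\Xi)$ read

$$\tilde\theta_i-\mu_i=\frac{w_i}{1-w_i}\{PA(y-\tilde\theta)\}_i.$$

Let $\eta=\min\{1/2,1/(64\kappa\sigma)\}$ and $J=\{i:w_i\le\eta\}$. For a random vector $u$, put $\|u\|_*^2=d^{-1}\mathrm E\|u\|^2$. We have $\|\tilde\theta-\theta^*\|_*\le\ell^{1/2}$ by Jensen's inequality, and $\|y-\theta^*\|_*\le\sigma$. Since $PA$ is a contraction,

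$$\|1_J(\theta^*-\mu)\|_*\le\ell^{1/2}+2\eta(\sigma+\ell^{1/2})\le\frac1{16\kappa}.$$

By (C2) and $M\ge16\kappa^2$, at most $d/4$ entries have $|\theta_i^*-\mu_i|\le1/(8\kappa)$. Markov's inequality now gives $\mathrm E|J|\le d/4+d/4$. Therefore

$$\sum_{i,i'}\bar S_{ii'}=\mathrm E\sum_iw_i\ge\eta d/2.\tag{8}$$

*Step 3: the mass of $\bar S$ lies in a narrow band.* This step is a discrete argument in the spirit of Nash's (1958) inequality. Entrywise, $0\le S\le P$. Because $\theta$ lies in the range of $P$,

$$\sum_{i,i'}P_{ii'}(\theta_i^*-\theta_{i'}^*)^2=2\|(I-P)\theta^*\|^2\le2\|\theta-\theta^*\|^2.$$

Let $t=\max\{(8\ell/\eta)^{1/2},M^{-1/2}\}$. Let $\Gamma$ be the set of ordered pairs of entries in a common column with $|\theta_i^*-\theta_{i'}^*|\le t$. The entries of $\bar S$ outside $\Gamma$ sum to at most $2d\ell/t^2\le\eta d/4$. By (8), those inside sum to at least $\eta d/4$.

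Condition (C2) gives $|\Gamma|\le2\kappa tMd$. By the Cauchy–Schwarz inequality,

$$\|\bar S\|_F^2\ge\frac{\eta^2d}{32\kappa tM},$$

and (7) yields $r\ge c/(tM)$. If $t=(8\ell/\eta)^{1/2}$, this is (4). Otherwise $\ell\ge r\ge cM^{-1/2}$, which also implies (4).

Finally, $\ell^3\ge r^2\ell\ge cM^{-2}$. If $r\le1$, then $\ell\le Cr^{1/2}$, so $r^{5/2}\ge cM^{-2}$. ∎

### A.3 Proof of Lemma 2

Put $t_h=(h-1)/K$ for $h\le K+1$, and $\delta=K^{-5}$. Write $\xi_m=\lambda_mt_{k_m}+(1-\lambda_m)t_{k_m+1}$, with $1\le k_m\le K$ and $\lambda_m\in[0,1]$. Let $\mathcal E$ be the event that, for all $m$ and $j$,

$$U_{mh}\le\delta\ \ (h<k_m),\qquad|U_{mk_m}-\lambda_m|\le\delta,\qquad U_{m,k_m+1}\ge1-\delta,\tag{9}$$

$$W_{jh}\ge1-\delta,\qquad|\Theta_{jh}-g_j(t_h)|\le\delta\qquad(h\le K+1).\tag{10}$$

With probability at least $e^{-Cp}$, the hyperparameters lie in fixed compact subsets of their ranges. Given such values, the constraints in (9) and (10) are independent, and each has probability at least $\delta^C$. Hence $-\log\Pi(\mathcal E)\le C(M+p)K\log K$.

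Fix $(m,j)$, and write $k=k_m$ and $u=U_{mk}$. On $\mathcal E$, expression (2) gives

$$G_{mj}\ge(1-\delta)^{K+1}F_{mj},\qquad F_{mj}=u\,\delta_{\Theta_{jk}}+(1-u)\,\delta_{\Theta_{j,k+1}}.$$

Under $F_{mj}$, condition (C3) shows that $x=\theta_{mj}-\theta^*_{mj}$ satisfies $|x|\le C/K$ and has mean at most $C/K^2$ in absolute value.

Consider the one-dimensional problem with prior $F_{mj}$ and precision $\phi\le\phi_2$. Its posterior tilts $F_{mj}$ by $e^f$, where $f=\phi^{1/2}zx-\phi x^2/2$. Along the tilts $e^{sf}$, $0\le s\le1$, the mean of $x$ has derivative $\mathrm{cov}_s(x,f)$, whose absolute value is at most $\sup|x|\,\sup|f|$. Thus $|\langle x\rangle|\le C(1+|z|)K^{-2}$.

The divergence in this problem tends to zero as $\phi\to0$, because $x$ is bounded. Integrating the identity in (6) over $(0,\phi_2)$ gives

$$\mathrm{KL}\{N(\theta^*_{mj},\phi_2^{-1})\,\|\,F_{mj}*N(0,\phi_2^{-1})\}\le CK^{-4}.$$

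Given $(U,W,\Theta)$, the entries of $\theta$ are independent. Restricting the prior predictive integral to $\mathcal E$ and applying Jensen's inequality, we obtain

$$D\le-\log\Pi(\mathcal E)+d\{-(K+1)\log(1-\delta)+CK^{-4}\}\le-\log\Pi(\mathcal E)+CdK^{-4}.\tag{11}$$

This proves the lemma. ∎

### A.4 Proof of Lemma 3

Call an entry a *hit* if $|\theta_{mj}-\theta^*_{mj}|\le\varepsilon$. On the event in the lemma, there are at least $15d/16$ hits. By (C2), any real number is within $\varepsilon$ of at most $\nu=2\kappa\varepsilon M$ true coefficients in a column. Take $\varepsilon_0\le1/(32\kappa)$.

*The case $p\ge M$.* Condition on the partitions and base measures. The number of hits, $Q$, is a sum over clusters of independent variables in $[0,\nu]$. The atoms of a column have a common law, so the expected number of hits in column $j$ is

$$\int\#\{m:|\theta^*_{mj}-x|\le\varepsilon\}\,dG_{0j}(x)\le\nu.$$

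Since $e^u\le1+2u$ on $[0,1]$, we get $\mathrm Ee^{Q/\nu}\le e^{2p}$. Hence

$$\Pr(Q\ge d/2)\le\exp\{2p-p/(4\kappa\varepsilon)\}\le\exp\{-p/(8\kappa\varepsilon)\}.$$

*The case $M>p$.* Condition on the hyperparameters, $W$ and $\Theta$, so that the rows are independent. The *label* of an entry is the index $h$ of its atom. Call a hit *proper* if its label is less than $N$. At most $p\nu\le d/16$ hits are not proper. On the event in the lemma, there are thus at least $7d/8$ proper hits, and at least $3M/4$ rows have $p/2$ or more of them.

Set $T_0=1/(64\kappa\varepsilon)$ and $T=T_0+6(1+\alpha)$. If there is an $h<N$ with $\sum_{l\le h}W_{jl}\ge T$, let $h_j$ be the first such index and call column $j$ *full*. Otherwise set $h_j=N-1$. For $N=\infty$, all columns are full almost surely. Define

$$\omega_{mh}=p^{-1}\sum_jW_{jh}\,1(h\le h_j,\ |\Theta_{jh}-\theta^*_{mj}|\le\varepsilon),\qquad\omega_m=\sum_h\omega_{mh}.$$

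Then $\sum_m\omega_m\le\nu(T+1)$. Hence at least $3M/4$ rows are *light*, meaning $\omega_m\le8\kappa\varepsilon(T+1)$. The event in the lemma requires at least $M/2$ light rows to have $p/2$ or more proper hits each.

Fix a light row, and put

$$F=\sum_hU_{mh}\omega_{mh},\qquad\Lambda_j=\sum_{h\le h_j}U_{mh}W_{jh}.$$

Given the weights $U_{mh}$, the expected number of hits with label at most $h_j$ is at most $pF$. A proper hit with a larger label can occur only in a full column, where it has probability at most $e^{-\Lambda_j}$.

Suppose that $F\le1/4$ and that $\Lambda_j\ge3$ in all full columns. The expected number of proper hits is then at most $0.3p$. By Hoeffding's inequality, the probability of $p/2$ or more is at most $e^{-0.08p}$.

It remains to bound the probabilities that these two conditions fail. The variable $Z=(1+\alpha)U_{mh}$ has mean 1, and

$$\mathrm EZ^k=k!\,(1+\alpha)^k\Big/\prod_{l=1}^k(l+\alpha)\le k!.$$

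Thus $\mathrm Ee^{Z/2}\le2$, and $\mathrm Ee^{-wZ/2}\le1-w/2+w^2/4\le e^{-w/4}$ for $w\in[0,1]$. In a full column, the second bound gives

$$\Pr(\Lambda_j<3)\le e^{3(1+\alpha)/2-T/4}=e^{-T_0/4}.$$

If $7(1+\alpha)\le T_0$, then $T+1\le2T_0$ and $F\le\omega_m\le1/4$ surely. Otherwise $\omega_m\le112\kappa\varepsilon(1+\alpha)$. We may assume $\omega_m>0$, and convexity gives $\mathrm E\exp\{(1+\alpha)F/(2\omega_m)\}\le2$. Hence $\Pr(F>1/4)\le2e^{-1/(896\kappa\varepsilon)}$.

A light row therefore has $p/2$ or more proper hits with probability at most

$$q=e^{-0.08p}+pe^{-1/(256\kappa\varepsilon)}+2e^{-1/(896\kappa\varepsilon)}.$$

Here $p=n\ge1/\varepsilon$ and $\log p\le\varepsilon_0/\varepsilon$. For small enough $\varepsilon_0$, we have $q\le e^{-c/\varepsilon}$ with $c$ depending only on $\kappa$. A union bound over sets of rows gives probability at most $2^Mq^{M/2}\le e^{-cM/(4\varepsilon)}$, after reducing $\varepsilon_0$ if necessary. ∎

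### A.5 Proof of Theorem 2

Take $K=\lceil(n/\log n)^{1/5}\rceil$ in Lemma 2. Since $M+p\le2d/n$,

$$D\le Cd(\log n/n)^{4/5}=C\max(M,p)\,n^{1/5}(\log n)^{4/5}.$$

Lemma 1(b) gives the bound on $\bar r$.

Next take $1/\varepsilon=C_1n^{1/5}(\log n)^{4/5}$, with $C_1$ a large constant. Lemma 3 applies for large $n$, and Lemma 1(c) gives

$$\mathrm E\,\Pi(\|\theta-\theta^*\|^2\le d\varepsilon^2/16\mid y)\le1/2.$$

Hence $\ell\ge\varepsilon^2/32$, and (3) gives the lower bound on $r$.

By Markov's inequality, $r\le\bar r\log n$ outside a set of relative measure at most $1/\log n$. For the remaining $\phi$ and large $n$, we have $\ell/2\le\ell-r=v\le Cr^{1/2}$. This proves the last assertion. ∎

### A.6 Proof of Theorem 3

Put $\tau=(\log M/M)^{2/3}+(\log M)/p$ and $K=\lceil(M/\log M)^{1/3}\rceil$. Group the studies by dividing $[0,1]$ into $K$ equal intervals. This partition has DP probability at least $\{\min(\alpha,1)/(\alpha+M)\}^M$. Given the partition, with probability at least $e^{-CpK\log K}$ every atom is within $1/K$ of the value of its $g_j$ at the midpoint of its interval. In that case $\|\theta-\theta^*\|^2\le Cd/K^2$. As in (11),

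$$D\le C(M\log M+pK\log K+d/K^2)\le Cd\tau.$$

For a partition $\rho$ of the studies into $|\rho|$ clusters, define $B$ and $P$ as in Section A.2, and let

$$\Delta_\rho=\|(I-P)\theta^*\|^2+p|\rho|.$$

Let $Z_\rho$ be the predictive density of $y$ given $\rho$, divided by the true density. Let $Z$ be its prior average over $\rho$. We use sums of square roots, as in Walker (2004).

The Hellinger affinity $\mathrm EZ_\rho^{1/2}$ can only increase if the noise covariance is raised to $\sigma^2I$, after which it factorizes. The range of $I-P$ contributes $\exp\{-\|(I-P)\theta^*\|^2/(8\sigma^2)\}$. Each of the $p|\rho|$ cluster directions compares two normal laws with variance ratio at least $1+1/(\psi\sigma^2)$, and so contributes a factor bounded away from 1. Thus $\mathrm EZ_\rho^{1/2}\le e^{-c_1\Delta_\rho}$ for a constant $c_1>0$.

Now draw $\rho$ from its posterior. The posterior mean of $\log(Z_\rho/Z)$ is a Kullback–Leibler divergence and so is nonnegative. Also $\mathrm E\log Z=-D(\phi)\ge-D$. There are at most $M^M$ partitions, so

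$$c_1\mathrm E\Delta_\rho-D/2\le\mathrm E\log\sum_{\rho'}e^{c_1\Delta_{\rho'}}Z_{\rho'}^{1/2}\le M\log M.$$

It follows that $\mathrm E\Delta_\rho\le Cd\tau$.

Given $(y,\rho)$, the posterior covariance has trace at most $\sigma^2p|\rho|$. Write the conditional mean as $\tilde\theta=B\tilde\Theta$, and put $P\theta^*=B\Theta^\circ$ and $e=\tilde\theta-P\theta^*$. The normal equations are

$$(\phi B'AB+\psi I)(\tilde\Theta-\Theta^\circ)=\phi B'A(y-P\theta^*)+\psi(\mu\mathbf1-\Theta^\circ).$$

Taking the inner product with $\tilde\Theta-\Theta^\circ$ gives

$$a\phi\|e\|^2\le\phi\|e\|\,\|PA(y-P\theta^*)\|+\psi\|\mu\mathbf1-\Theta^\circ\|^2/4.$$

The entries of $\Theta^\circ$ are bounded by $L$. With $\zeta=A(y-\theta^*)$, we conclude that

$$\mathrm E(\|\theta-\theta^*\|^2\mid y,\rho)\le C(\Delta_\rho+\|P\zeta\|^2).$$

The covariance of $\zeta$ is at most $\phi^{-1}I$. Hence $\mathrm E\exp(\phi\|P\zeta\|^2/4)\le2^{p|\rho|/2}$ for each fixed $\rho$, and

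$$\mathrm E\max_\rho\{\phi\|P\zeta\|^2/4-p|\rho|\}\le M\log M.$$

Therefore $d\ell\le C(\mathrm E\Delta_\rho+M\log M)\le Cd\tau$.

If $p\ge M^{2/3}(\log M)^{1/3}$, then $\ell\le C(\log M/M)^{2/3}$, and (4) gives the lower bound on $r$. ∎

### A.7 Proof of Theorem 4

For $N=\infty$, the weights in (2) still sum to one almost surely. Indeed, for fixed $(m,j)$ the $V_{mjh}$ are positive and conditionally iid.

Use the event $\mathcal E$ of Section A.3. With probability $1/(2K)$, we have $1/(2K)\le\gamma\le1/K$. For such $\gamma$, the first $k_m-1$ constraints in (9) have joint probability $\delta^{\gamma(k_m-1)}\ge\delta$. The $\text{beta}(\gamma,1)$ density is at least $\gamma$, so each of the other two has probability at least $\delta/(2K)$. The probability of (10) is unchanged. By (11),

$$D\le C(M\log K+pK\log K+dK^{-4}).$$

Taking $K=\lceil(M/\log M)^{1/5}\rceil$ and applying Lemma 1(b) proves the upper bound.

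For the converse, let $\theta^*_{mj}=m/(2M)+\iota_m/(2p^{1/2})$, with the $\iota_m$ independent and uniform on $\{0,1\}$. Every such matrix satisfies (C3) with $L=1$. An interval of length $t\ge M^{-1/2}$ contains at most $2(2Mt+1)\le6Mt$ entries of a column, so (C2) holds as well.

The two candidates for row $m$ are at Euclidean distance $1/2$, and at Mahalanobis distance at most $\phi_2^{1/2}/2$. The other rows carry no information about $\iota_m$, so every test of $\iota_m$ errs with probability at least $c$. Every estimator therefore has expected squared error at least $c/16$ in each row, for every $\phi\in[\phi_1,\phi_2]$. Summing over rows and dividing by $d$ gives risk at least $c/p$ on average over the $\iota_m$, and hence for some choice of them. The same holds after averaging over $\phi$. ∎

## References

- Arlot, S. and Genuer, R. (2014), "Analysis of Purely Random Forests Bias," arXiv:1407.3939.
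- Castillo, I. (2008), "Lower Bounds for Posterior Rates with Gaussian Process Priors," *Electronic Journal of Statistics*, 2, 1281-1299.
- Dombowsky, A. and Dunson, D.B. (2023), "Product Centered Dirichlet Processes for Bayesian Multiview Clustering," arXiv:2312.05365.
- Dunson, D.B. (2009), "Nonparametric Bayes Local Partition Models for Random Effects," *Biometrika*, 96, 249-262.
- Dunson, D.B., Xue, Y. and Carin, L. (2008), "The Matrix Stick-Breaking Process: Flexible Bayes Meta-Analysis," *Journal of the American Statistical Association*, 103, 317-327.
- Gao, C., van der Vaart, A.W. and Zhou, H.H. (2020), "A General Framework for Bayes Structured Linear Models," *The Annals of Statistics*, 48, 2848-2878.
- George, E.I., Liang, F. and Xu, X. (2006), "Improved Minimax Predictive Densities under Kullback–Leibler Loss," *The Annals of Statistics*, 34, 78-91.
- Mourtada, J., Gaïffas, S. and Scornet, E. (2020), "Minimax Optimal Rates for Mondrian Trees and Forests," *The Annals of Statistics*, 48, 2253-2276.
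- Nash, J. (1958), "Continuity of Solutions of Parabolic and Elliptic Equations," *American Journal of Mathematics*, 80, 931-954.
- Randrianarisoa, T. (2022), "Smoothing and Adaptation of Shifted Pólya Tree Ensembles," *Bernoulli*, 28; arXiv:2010.12299.
- Rebaudo, G., Lin, Q. and Müller, P. (2021), "Separate Exchangeability as Modeling Principle in Bayesian Nonparametrics," arXiv:2112.07755.
- Scott, D.W. (1985), "Averaged Shifted Histograms: Effective Nonparametric Density Estimators in Several Dimensions," *The Annals of Statistics*, 13, 1024-1040.
- Stein, C.M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135-1151.
- Verdú, S. (2010), "Mismatched Estimation and Relative Entropy," *IEEE Transactions on Information Theory*, 56, 3712-3720.
- Walker, S. (2004), "New Approaches to Bayesian Consistency," *The Annals of Statistics*, 32, 2028-2043.
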